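# Universal Solutions of Linear Set-Valued Equations with a Generalized Derivative and Delay

Claude

*Autonomous unpublished manuscript*

**Abstract:** A set-valued differential equation with a generalized derivative has many solutions, because a solution may switch between expansion and contraction. We ask which shapes these solutions take when the equation is linear and has a constant delay. For a nonempty open set of pairs of coefficient matrices, in every dimension greater than one and for every positive delay, solutions follow any continuous path of compact convex sets with any accuracy, after a change of time. The path starts at the constant initial set, which is smooth, positively curved and satisfies a necessary and sufficient asymmetry condition. Without delay, all solutions move along one curve. For nonnegative scalar coefficients we find a sharp threshold. Up to it, every solution approaches the dilates of one set. Beyond it, for suitable initial functions, some solution is dense in the space of compact convex sets.

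**Keywords:** *set-valued differential equations; generalized derivative; delay; universality; approximate controllability; support function.*

**Mathematics Subject Classification (2010):** 34K06, 34K25, 34K35, 52A20, 93B05.

## 1 Introduction

Differential equations whose solutions are convex sets are used to estimate the reachable sets of control systems. Their theory began with the derivative of M. Hukuhara [9], under which a set can only grow. The generalized derivatives of B. Bede, S.G. Gal [3] and of A.V. Plotnikov, N.V. Skripnik [13] also allow it to shrink. Linear equations with such derivatives were studied by T.A. Komleva, A.V. Plotnikov, L.I. Plotnikova and N.V. Skripnik [11], and shrinking solutions of equations with delay by M.T. Malinowski [12].

O.D. Kichmarenko, I.V. Chepovskyi, Y. Platonova and S. Dashkovskiy [10] considered the equation $DX=F(t,X(t),X(t-\Delta))$. They observed that its solution is not unique, and selected one solution by prescribing the intervals of expansion and contraction. We ask how much depends on this selection: *which sets can be obtained by choosing only the moments of switching?* We study this question for the linear problem

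$$DX(t)=AX(t)+BX(t-\Delta),\qquad X(s)=\rho(s),\quad s\in[-\Delta,0].\tag{1}$$

Here $n\ge2$, $A$ and $B$ are real $n\times n$ matrices, and $\rho$ is a continuous mapping into the space $conv(\mathbb R^n)$ of nonempty compact convex sets with the Hausdorff distance $h$.

If $\Delta=0$, contraction exactly undoes expansion, so all solutions move back and forth along one curve. With delay this cancellation fails. For finite-dimensional systems, C. Califano, S. Li and C.H. Moog [5] showed that delay can make a driftless system with one input accessible. Problem (1) has two further difficulties. The space of shapes is infinite-dimensional, and contraction is possible only as long as the Hukuhara differences exist.

The closest geometric result is due to S. Alesker [2]; see also R. Schneider and F.E. Schuster [17]. It says that every convex body can be approximated by Hukuhara differences of sums of linear images of any given nonsymmetric body. In that theorem the linear maps and the coefficients are chosen freely, whereas in (1) only a sign is chosen.

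In this paper we prove that problem (1) can be universal, in a sense similar to that of L.A. Rubel [15]: its solutions follow every continuous path of convex sets that starts at $\rho(0)$. Theorem 2.1 gives a criterion for this, valid for every $\Delta>0$. It assumes that the normalized products of $A$ and $B$ are dense in $SL(n,\mathbb R)$ and that $\rho$ is a constant smooth body of positive curvature. Theorem 2.2 shows that such pairs of matrices form a nonempty open set.

For $A=\alpha I$, $B=\beta I$ with $\alpha\ge0$, $\beta>0$, Theorem 2.3 shows that a dense solution exists for some initial function if and only if $\beta\Delta e^{\alpha\Delta}>1/e$. To our knowledge, dense solutions of equations with a generalized derivative have not been constructed before.

## 2 Main Results

### 2.1 Concepts of solution and universality

Write $F(t)=AX(t)+BX(t-\Delta)$.

**Definition 2.1** A continuous mapping $X:[-\Delta,\infty)\to conv(\mathbb R^n)$ extending $\rho$ is a *solution* of (1) if there are points $0=\tau_0<\tau_1<\dots\to\infty$ such that on each segment $[\tau_i,\tau_{i+1}]$ one of the following identities holds:

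$$X(t)=X(\tau_i)+\int_{\tau_i}^tF(s)\,ds,\qquad\text{or}\qquad X(t)+\int_{\tau_i}^tF(s)\,ds=X(\tau_i).$$

This is Definition 2.2 of [10] with equal laws of expansion and contraction and without intervals of rest. We denote by $\omega(X)$ the set of limits of the sequences $X(t_j)$ with $t_j\to\infty$.

Below, $\mathcal K$ is either $conv(\mathbb R^n)$ or its subset $conv_s(\mathbb R^n)$ of sets symmetric about the origin.

**Definition 2.2** Problem (1) is *universal in* $\mathcal K$ if the following holds. For every continuous $\Gamma:[0,\infty)\to\mathcal K$ with $\Gamma(0)=\rho(0)$ and every continuous $\delta:[0,\infty)\to(0,\infty)$, there are a solution $X$ and an increasing homeomorphism $\sigma$ of $[0,\infty)$ such that

$$h\big(X(t),\Gamma(\sigma(t))\big)<\delta(\sigma(t)),\qquad t\ge0.\tag{2}$$

It is *universal up to dilations* if this holds with $X(t)$ replaced in (2) by $\lambda(t)X(t)$ for some $\lambda(t)>0$.

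As in [14], we pass to the support functions $x(t)=c(X(t),\cdot)$. Functions on the unit sphere are identified with positively 1-homogeneous functions on $\mathbb R^n$. The Hausdorff distance then becomes the uniform distance on the sphere. Put $T_Mz(\psi)=z(M^T\psi)$, so that $c(MX,\cdot)=T_Mc(X,\cdot)$ and $T_MT_N=T_{MN}$.

Let $C^2$ be the Banach space of twice continuously differentiable functions on the sphere. Let $\mathcal O\subset C^2$ consist of the functions whose Hessian at each $\psi\ne0$ is positive definite on $\psi^\perp$. This is an open convex cone of support functions, and we call the corresponding bodies *regular*. Regular bodies are dense in $conv(\mathbb R^n)$ [16, Section 3.4]. Taking even parts shows that the symmetric ones are dense in $conv_s(\mathbb R^n)$.

In all proofs we take $\Delta=1$, which amounts to replacing $A,B$ by $\Delta A,\Delta B$. In a real Banach space $V$, consider the equation

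$$\dot x(t)=u(t)\big(\mathcal Ax(t)+\mathcal Bx(t-1)\big)\tag{3}$$

with bounded operators $\mathcal A,\mathcal B$. A *history* is a continuous function $[-1,0]\to V$. A *control* is a piecewise constant function $u$ with values in $[-1,1]$. A *switching control* takes only the values $\pm1$. A history and a control determine a unique solution of (3), which depends continuously on the history.

For $\mathcal A=T_A$, $\mathcal B=T_B$, the solutions of (1) are exactly those solutions of (3) with switching controls for which every $x(t)$ is a support function. Other controls may be used in constructions because of the following standard relaxation property.

**Lemma 2.1** *Every solution $x$ of (3) on $[0,T]$ is a uniform limit of solutions with the same history and switching controls.*

**Proof.** Divide the intervals of constancy of $u$ into pieces of length at most $1/j$. Choose a switching control $u_j$ with the same mean as $u$ on each piece. The function $g(s)=\mathcal Ax(s)+\mathcal Bx(s-1)$ is uniformly continuous, so $\int_0^t(u_j-u)g\,ds\to0$ uniformly on $[0,T]$. The Gronwall–Bellman lemma gives the assertion. The lemma is proved.

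The next lemma reduces universality to a single step. In it, $V=C^2$ if $\mathcal K=conv(\mathbb R^n)$, and $V$ is the subspace of even functions in $C^2$ if $\mathcal K=conv_s(\mathbb R^n)$.

**Lemma 2.2** *Let $\mathcal H$ be a class of histories in $V$ with $x(0)\in\mathcal O$, containing the history given by $\rho$. Suppose that for every history in $\mathcal H$, every open convex $U\subset\mathcal O\cap V$ containing $x(0)$, and every nonempty open $U'\subset U$, there is a switching control on some $[0,T]$, $T\ge1$, such that*

$$x([0,T])\subset U,\qquad x(T)\in U',\qquad x(T+\cdot)|_{[-1,0]}\in\mathcal H.$$

*Then (1) is universal in $\mathcal K$. If the first inclusion is weakened to $x([0,T])\subset\bigcup_{\lambda>0}\lambda U$, then (1) is universal in $\mathcal K$ up to dilations. In both cases some solution has $\omega(X)=\mathcal K$.*

**Proof.** Choose $0=s_0<s_1<\dots\to\infty$ and $\delta_j>0$ such that

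$$h(\Gamma(s),\Gamma(s_j))<\delta_j\le\delta(s)/2,\qquad s\in[s_j,s_{j+1}].$$

Let $U_j$ be the set of functions in $\mathcal O\cap V$ at uniform distance less than $\delta_j$ from $c(\Gamma(s_j),\cdot)$. These sets are open and convex, and $x(0)\in U_0$. By the density of regular bodies, $U_j\cap U_{j+1}\ne\emptyset$.

Apply the hypothesis successively with $U=U_j$ and $U'=U_j\cap U_{j+1}$. This defines a solution on consecutive segments $[T_j,T_{j+1}]$ of length at least 1. The piecewise linear function with $\sigma(T_j)=s_j$ gives (2), or its version with dilations.

For the last assertion, take $U=\mathcal O\cap V$ at every step. Let $U'$ run through the intersections of $U$ with the members of a countable base of $\mathcal K$, each infinitely often. The lemma is proved.

### 2.2 A criterion for universality with an arbitrary delay

We impose the following condition on the matrices.

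**(G)** *$\det A>0$, $\det B>0$, and the finite products of the matrices $(\det A)^{-1/n}A$ and $(\det B)^{-1/n}B$ are dense in $SL(n,\mathbb R)$.*

**Theorem 2.1** *Let (G) hold, let $\Delta>0$, and let $\rho(s)\equiv K$ be a regular body.*

1. *Problem (1) is universal in $conv(\mathbb R^n)$ if and only if $AK+BK$ has no centre of symmetry. The same condition is necessary and sufficient for the existence of a solution with $\omega(X)=conv(\mathbb R^n)$.*
2. *If $K=-K$, then (1) is universal in $conv_s(\mathbb R^n)$, and some solution has $\omega(X)=conv_s(\mathbb R^n)$.*

**Theorem 2.2** *For every $n\ge2$, the pairs $(A,B)$ satisfying (G) form a nonempty open set.*

Condition (G) is preserved when $A$ and $B$ are multiplied by positive numbers. Thus both the delay and the Lipschitz constant of the right-hand side may be arbitrarily small.

We need three lemmas. The first two concern (3) in an arbitrary Banach space. Put $S=\mathcal A+\mathcal B$, and for $z\in V$ let

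$$D_z=\operatorname{span}\{W\mathcal BSz:\ W\text{ is a finite, possibly empty, product of }\mathcal A\text{ and }\mathcal B\}.$$

The idea is to use the delay interval as a memory. Values stored there act one unit of time later as additional inputs. From them we form commutators, as in the Chow–Rashevskii theorem.

**Lemma 2.3** *Let $z\in V$ and $d\in D_z$. There are integers $k,N\ge1$ and, for all small $\varepsilon>0$, controls on $[0,N]$ such that the solution with constant history $z$ satisfies*

$$\max_{0\le t\le N}\|x(t)-z\|=O(\varepsilon),\qquad x(N)=z+\varepsilon^kd+O(\varepsilon^{k+1}).$$

**Proof.** 1. *Notation.* For $v\in\mathbb R$ and $y\in V$ put

$$P(v)=\int_0^ve^{s\mathcal A}ds,\qquad \Phi_v^y(w)=e^{v\mathcal A}w+P(v)\mathcal By.$$

Then $(\Phi_v^y)^{-1}=\Phi_{-v}^y$. If $x(t-1)=y$ on a segment $I$ and $\int_Iu\,dt=v$, then $\Phi_v^y$ maps the value of $x$ at the left end of $I$ to its value at the right end.

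We define recursively certain values and maps depending on $\varepsilon$. The only *value of level* 0 is $z$. A *map of level* $j\ge1$ is a finite, possibly empty, composition of maps $\Phi_v^y$, where $y$ is a value of level $j-1$ and $v=a\varepsilon^p$ with $a\in\mathbb R$ and an integer $p\ge1$. A *value of level* $j$ is the image of $z$ under such a map. The maps of level $j$ form a group. By induction, values and maps of level $j$ are also of level $j+1$.

2. *Storing values.* We prove the following by induction on $j$. Let $J_1,\dots,J_r\subset(j-1,j)$ be disjoint closed segments, and let $y_1,\dots,y_r$ be values of level $j$. Then there is a control of size $O(\varepsilon)$ on $[0,j]$ such that $x=y_i$ on $J_i$ for all $i$, and $x(j)=z$.

For $j=0$ this is clear. Let $j\ge1$ and $y_i=\Psi_i(z)$. Surround the $J_i$ by disjoint open subintervals of $(j-1,j)$. In the $i$-th subinterval, to the left of $J_i$, choose disjoint segments, one for each factor of $\Psi_i$, in the order in which the factors act. To the right of $J_i$ do the same for $\Psi_i^{-1}$. These segments do not depend on $\varepsilon$.

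If a segment $I$ corresponds to the factor $\Phi_v^y$, put $u=v/|I|$ on $I$. Put $u=0$ on the rest of $[j-1,j]$. By the induction hypothesis, $u$ can be chosen on $[0,j-1]$ so that $x(j-1)=z$ and $x$ equals the required value $y$ on each shifted segment $I-1$. The solution then passes from $z$ to $y_i$ before $J_i$ and returns exactly to $z$ after $J_i$. This completes the induction.

In particular, any value of level $N\ge1$ can be obtained as $x(N)$: store it on $J_1$ and put $u=0$ afterwards. Since $u=O(\varepsilon)$, the solution stays within $O(\varepsilon)$ of $z$.

3. *Producing directions.* Call $d$ a *direction of order* $k$ if a map of some level is the translation by a vector $\varepsilon^kd+O(\varepsilon^{k+1})$. If $\Psi$ is the translation by $b$, direct calculation gives

$$\Phi_v^z(z)=z+P(v)Sz,\tag{4}$$

$$\Phi_{-\varepsilon}^z\Phi_\varepsilon^y(w)=w+e^{-\varepsilon\mathcal A}P(\varepsilon)\mathcal B(y-z),\tag{5}$$

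$$\Phi_\varepsilon^z\Psi\Phi_{-\varepsilon}^z\Psi^{-1}(w)=w+e^{\varepsilon\mathcal A}b-b.\tag{6}$$

Take $y=\Phi^z_{a\varepsilon^p}(z)$ in (5). By (4), $a\mathcal BSz$ is a direction of order $p+1$ for all $a\in\mathbb R$ and $p\ge1$.

Now let $d$ be a direction of order $k$, given by $\Psi$. Formula (5) with $y=\Psi(z)$ shows that $\mathcal Bd$ is a direction of order $k+1$. Formula (6) shows the same for $\mathcal Ad$. Hence each vector $aW\mathcal BSz$ is a direction of every sufficiently large order.

A sum of directions of the same order is a direction of that order, so every $d\in D_z$ is a direction. It remains to apply step 2 to the image of $z$ under the corresponding translation. The lemma is proved.

**Lemma 2.4** *Let $U\subset V$ be open and connected, and let $D_z$ be dense in $V$ for every $z\in U$. For every history with $x(0)\in U$ and every nonempty open $U'\subset U$, there is a switching control on some $[0,T]$, $T\ge1$, with $x([0,T])\subset U$ and $x(T)\in U'$.*

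**Proof.** Let $R$ be the closure of the set of endpoints $x(T)$, $T\ge1$, over all controls with $x([0,T])\subset U$. The zero control gives $x(0)\in R$. By Lemma 2.1 it suffices to prove that $U\subset R$.

Let $z\in R\cap U$ and $d\in D_z$. For small $\varepsilon$, the trajectory of Lemma 2.3 lies in $U$. We can reach points arbitrarily close to $z$, rest for one unit of time, and then apply the control of that lemma. By continuous dependence on the history,

$$z+\varepsilon^kd+O(\varepsilon^{k+1})\in R.\tag{7}$$

Suppose that a closed ball with centre $y$ lies in $U$ and that its interior meets $R$. We show that $y\in R$. Apply Ekeland's variational principle [7] to the function $\|\cdot-y\|$ on the complete metric space formed by the points of $R$ in the ball. It gives a point $z\in R$ in the interior of the ball such that

$$\|z'-y\|\ge\|z-y\|-\tfrac12\|z'-z\|\tag{8}$$

for all $z'\in R$ in the ball.

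Assume that $r=\|z-y\|>0$. Choose $d\in D_z$ with $\|d-(y-z)\|\le r/4$, and let $z'$ be the point (7). Then

$$\|z'-y\|\le r-\tfrac34r\varepsilon^k+o(\varepsilon^k),\qquad \tfrac12\|z'-z\|\le\tfrac58r\varepsilon^k+o(\varepsilon^k).$$

This contradicts (8), so $y=z\in R$.

It follows that $R\cap U$ is open. It is also nonempty and closed in $U$, and hence equals $U$. The lemma is proved.

The third lemma is the fact behind Alesker's theorem [2]. We need it in the norm of $C^2$ and give a direct proof.

**Lemma 2.5** *Let $Z\subset C^2$ be a closed subspace invariant under all $T_M$, $M\in SL(n,\mathbb R)$. If $Z$ contains a function that is not odd, then it contains all even functions of $C^2$. If $Z$ contains a function whose odd part is not linear, then it contains all odd functions of $C^2$.*

**Proof.** The spaces $H_l$ of spherical harmonics of degree $l$ are pairwise inequivalent irreducible real representations of $SO(n)$, and their span is dense in $C^2$. The projection onto $H_l$ is an integral of rotations against a character. Hence $H_l\subset Z$ as soon as some element of $Z$ has a nonzero component in $H_l$.

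Suppose that $H_l\subset Z$. Put $\zeta=\psi_1+i\psi_2$ and $f=\zeta^l|\psi|^{1-l}$. The complexification of $Z$ contains $f$. Differentiating along one-parameter subgroups, we see that it also contains the derivatives of $f$ along all traceless linear vector fields. Among their complex combinations are the following two, written on the unit sphere:

$$\zeta\,\partial_{\bar\zeta}f=\frac{1-l}2\,\zeta^{l+2},\qquad \bar\zeta\,\partial_\zeta f=\zeta^{l-2}|\zeta|^2\Big(l-\frac{l-1}2|\zeta|^2\Big).$$

The first formula gives $H_{l+2}\subset Z$ if $l\ne1$. For $l\ge2$, the second function has a positive scalar product with $\zeta^{l-2}$, because $|\zeta|\le1$. This gives $H_{l-2}\subset Z$.

Thus any even degree yields all even degrees, and any odd degree $l\ge3$ yields all odd degrees. The lemma is proved.

**Proof of Theorem 2.1.** Let $z\in\mathcal O$. The closure of $D_z$ in $C^2$ is invariant under $T_A$ and $T_B$. We have $T_{\lambda M}=\lambda T_M$ for $\lambda>0$, and $M\mapsto T_Mf$ is continuous from $SL(n,\mathbb R)$ to $C^2$ for each $f\in C^2$. By (G), this closure therefore satisfies the hypothesis of Lemma 2.5. It contains $\mathcal BSz$, which is the support function of a body with interior and so is not odd. Hence it contains all even functions.

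If $V$ is the space of even functions, it follows that $D_z$ is dense in $V$ for all $z\in\mathcal O\cap V$. Lemmas 2.4 and 2.2 give assertion 2.

Now let $V=C^2$. Let $\mathcal E$ be the closed subspace of functions with linear odd part. It is invariant under all invertible $T_M$. A body with support function in $C^2$ has a centre of symmetry exactly when this function lies in $\mathcal E$. Put $\mathcal N=\{z:Sz\in\mathcal E\}$. For $z\in\mathcal O\setminus\mathcal N$ we have $\mathcal BSz\notin\mathcal E$, so $D_z$ is dense in $C^2$ by Lemma 2.5.

We show that $\mathcal N$ has infinite codimension. By (G), $A$ and $B$ do not commute, so $Q=B^{-1}A$ is not a scalar matrix. Hence there is an open spherical cap $\Omega$ such that no vector $Q^T\psi$, $\psi\in\Omega$, is parallel to a vector of $\Omega$. Let $z\in\mathcal N$ be odd, with compact support in $\Omega\cup(-\Omega)$. The function $T_B^{-1}Sz=T_Qz+z$ is odd and lies in $\mathcal E$, so it is linear. It equals $z$ on $\Omega$ and thus vanishes on an open part of $\Omega$. Therefore it is zero, and $z=0$. So $\mathcal N$ meets an infinite-dimensional subspace only at zero.

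Consequently, for every open convex $U\subset\mathcal O$, the set $U\setminus\mathcal N$ is open, dense in $U$, and connected. Indeed, two of its points $z_1,z_2$ are joined by segments in $U\setminus\mathcal N$ to any point of $U$ outside $\mathcal N+\operatorname{span}\{z_1,z_2\}$.

Apply Lemma 2.4 to $U\setminus\mathcal N$ and $U'\setminus\mathcal N$. Then apply Lemma 2.2 to the class of histories with $x(0)\in\mathcal O\setminus\mathcal N$. This proves sufficiency in assertion 1.

Conversely, let $AK+BK$ have a centre of symmetry, that is, $Sx(0)\in\mathcal E$. Successive approximations in (3) give $x(t)-x(0)\in\mathcal E$ for all $t$. The odd part of the support function is then fixed up to a linear function, and this property passes to Hausdorff limits. Hence a ball and a simplex cannot both be limits of values of solutions. The theorem is proved.

**Proof of Theorem 2.2.** 1. *Existence.* We generate the group by two compact tori; for this idea compare [1]. Let $E_{ij}$ be the matrix units and put

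$$N_1=E_{11}-E_{22}+E_{21}-2E_{12},\qquad N_j=E_{j+1,j}-E_{j,j+1}\quad(2\le j\le n-1).$$

Each $\exp(tN_j)$ has period $2\pi$, and matrices whose indices have the same parity commute. For $n\ge3$, take $\theta_1,\dots,\theta_{n-1},\pi$ rationally independent and put

$$A=\exp\sum_{j\text{ odd}}\theta_jN_j,\qquad B=\exp\sum_{j\text{ even}}\theta_jN_j.\tag{9}$$

By Kronecker's theorem, the positive powers of $A$ and of $B$ are dense in the corresponding tori. The closure of the set of products is therefore a closed subgroup, and its Lie algebra $\mathfrak g$ contains all $N_j$.

Conjugation by $\exp(\pi N_2)$ changes the sign of the off-diagonal part of $N_1$. Hence $\mathfrak g$ contains $E_{11}-E_{22}$ and $E_{21}-2E_{12}$. It contains their bracket $-2E_{21}-4E_{12}$, and so it contains $E_{12}$ and $E_{21}$. Brackets with $N_2,N_3,\dots$ give all $E_{1j}$ and $E_{j1}$, $j\ge2$. These generate $\mathfrak{sl}(n,\mathbb R)$, so (G) holds.

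For $n=2$, take $A=\exp N_1$ and $B=\exp J$ with $J=E_{21}-E_{12}$. The closure is again a group, and $N_1$, $J$, $[N_1,J]$ are linearly independent.

2. *Openness.* We may assume that all determinants equal 1. Let $(A,B)$ satisfy (G). By [4, Theorem 2.1], there is a neighbourhood of the identity in $SL(n,\mathbb R)$ such that any finitely many of its elements generate a dense subgroup whenever their logarithms generate $\mathfrak{sl}(n,\mathbb R)$. Choose products of $A,B$ in the interior of this neighbourhood whose logarithms form a basis. These conditions are open, so every nearby pair $(A',B')$ generates a dense *group*.

It remains to show that the inverses of $A'$ and $B'$ are limits of products of $A',B'$. Let $\Sigma$ be a compact neighbourhood of the identity. For each $g\in\Sigma$ there is a product $w$ of $A,B$ with $wAg\in\operatorname{int}\Sigma$. By compactness, for all $(A',B')$ sufficiently close to $(A,B)$ and all $g\in\Sigma$, some product $w$ of $A',B'$ satisfies $wA'g\in\Sigma$.

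We can thus construct a sequence $g_{k+1}=w_kA'g_k$ in $\Sigma$. Along a convergent subsequence, $g_{k_{i+1}}g_{k_i}^{-1}$ tends to the identity. Each of these matrices has the form $W_iA'$, where $W_i$ is a product of $A',B'$. Hence $W_i\to(A')^{-1}$. The same argument applies to $B'$. The theorem is proved.

**Remark 2.1** The delay is essential in Theorem 2.1. For $\Delta=0$ we have $x(t)=\exp\big(S\int_0^tu\,ds\big)x(0)$, so all values of all solutions belong to one family with a single real parameter. Along this family the width in every direction is monotone, and no solution is dense.

**Remark 2.2** Regularity of $K$ cannot be omitted. Let $K$ be a cube centred at the origin. Successive approximations give

$$x(t)(\psi)=\sum_ja_j|\langle v_j,\psi\rangle|,\qquad\sum_j|a_j|<\infty,$$

with pairwise nonparallel unit vectors $v_j$. Take $\psi$ orthogonal to $v_j$ and to no other $v_i$. By dominated convergence, the derivative of $x(t)$ along $v_j$ has the jump $2a_j$ at $\psi$. Convexity gives $a_j\ge0$, so $X(t)$ is a zonoid, that is, a limit of sums of segments. Zonoids form a closed set, which does not contain the cross-polytope for $n\ge3$ [16, Section 3.5]. Thus assertion 2 fails for the cube when $n\ge3$.

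### 2.3 A sharp threshold for scalar coefficients

The examples of [10] have scalar coefficients. In this case new shapes can come only from the initial function, and the size of the delay matters. Let $\mathcal M(\rho)$ be the closure of the set of finite sums $\sum\lambda_i\rho(s_i)$ with $\lambda_i\ge0$. We call a history *total* in $V$ if its values span a dense subspace of $V$.

**Theorem 2.3** *Let $A=\alpha I$ and $B=\beta I$, where $\alpha\ge0$ and $\beta>0$, and let $\Delta>0$.*

1. *If $\beta\Delta e^{\alpha\Delta}\le1/e$, then for every solution there are $L\in conv(\mathbb R^n)$, a positive function $m$ and a constant $C$ such that*
$$h\big(X(t),m(t)L\big)\le Ce^{-(\alpha+1/\Delta)t},\qquad t\ge0.$$
*In particular, $\omega(X)\subset\{\lambda L:\lambda\ge0\}$.*
2. *If $\beta\Delta e^{\alpha\Delta}>1/e$, then for every continuous $\rho$ some solution has $\omega(X)=\mathcal M(\rho)$.*
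3. *Let $\beta\Delta e^{\alpha\Delta}>1/e$, let $\rho(0)$ be regular, and let $s\mapsto c(\rho(s),\cdot)$ be continuous and total in $C^2$. Then (1) is universal in $conv(\mathbb R^n)$ up to dilations, and some solution has $\omega(X)=conv(\mathbb R^n)$.*

Assertion 1 is a result of the type known from the Ryabov–Driver theory of small delays [6]. We prove it in the form needed here, including the case of equality. For the other two assertions, we contract the set almost to a point, so that only a perturbation prepared in advance survives, and then expand it again.

**Lemma 2.6** *In (3), let $\mathcal A=\alpha\ge0$ and $\mathcal B=\beta$ be scalars with $\beta e^\alpha>1/e$. Let $U\subset V$ be an open convex cone, and let $U'\subset U$ be nonempty and open. For every total history with $x(0)\in U$, there is a switching control on some $[0,T]$, $T\ge1$, such that $x([0,T])\subset U$, $x(T)\in U'$, and $x|_{[T-1,T]}$ is total.*

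**Proof.** Every switching control preserves totality. Indeed, let a continuous linear functional vanish on $x([T-1,T])$. Since $u\beta\ne0$, equation (3) shows, step by step backwards, that it vanishes on $x([-1,T])$. Hence it is zero. By Lemma 2.1 it now suffices to find an arbitrary control with the first two properties.

Consider the scalar equation

$$\dot m(t)=-\alpha m(t)-\beta m(t-1).\tag{10}$$

Let $f$ be its solution with $f=0$ on $[-1,0)$ and $f(0)=1$. Let $m$ be its solution with $m=1$ on $[-1,0]$. Then

$$m(t)=f(t)-\beta\int_0^1f(t-s)\,ds,\qquad t\ge0.\tag{11}$$

The function $e^{\alpha t}m(t)$ solves $\dot y(t)=-\beta e^\alpha y(t-1)$. Since $\beta e^\alpha>1/e$, every solution of this equation has arbitrarily large zeros [8, Chapter 2]. So $m$ has a first zero $\theta>0$. Moreover, $f>0$ on $[0,\theta]$, because at the first positive zero of $f$ formula (11) gives $m<0$.

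Put $z=x(0)$ and $g(s)=\alpha z+\beta x(s-1)$ for $s\in[0,1]$. For a step function $k$, take $u=\varepsilon k$ on $[0,1]$ and $u=-1$ on $(1,1+\theta]$. On $[0,1]$ we have

$$x(s)=z+\varepsilon y(s)+O(\varepsilon^2),\qquad y(s)=\int_0^sk(\tau)g(\tau)\,d\tau.$$

By variation of constants, uniformly for $t\in[0,\theta]$,

$$x(1+t)=m(t)z+\varepsilon\big(Y(t)+O(\varepsilon)\big),\qquad Y(t)=f(t)y(1)-\beta\int_0^1f(t-s)y(s)\,ds.\tag{12}$$

From (11) and $m(\theta)=0$ we obtain

$$Y(\theta)=\beta\int_0^1f(\theta-s)\big(y(1)-y(s)\big)ds=\int_0^1p(\tau)k(\tau)g(\tau)\,d\tau,$$

where $p(\tau)=\beta\int_0^\tau f(\theta-s)\,ds>0$ for $\tau\in(0,1]$.

As $k$ varies, the vectors $Y(\theta)$ form a linear subspace. A functional vanishing on it vanishes on all $g(\tau)$. Since $g(1)=(\alpha+\beta)z$, it then vanishes on $z$ and on the whole history. So this subspace is dense, and we fix $k$ with $Y(\theta)\in U'$.

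Choose $\theta'\in(0,\theta)$ with $Y([\theta',\theta])\subset U$. For small $\varepsilon$, the solution lies in $U$ on $[0,1]$. It lies in $U$ on $[1,1+\theta']$ by (12), since $m$ has a positive minimum on $[0,\theta']$. It lies in $U$ on $[1+\theta',1+\theta]$ because there $m\ge0$, $Y(t)+O(\varepsilon)\in U$, and $U$ is a convex cone.

Finally, $x(1+\theta)=\varepsilon z'$ with $z'\in U'$. Put $u=0$ for one unit of time, and then $u=1$. The solution becomes $\lambda(t)z'$, where $\lambda$ increases without bound from $\varepsilon$. Stop when $\lambda=1$. The lemma is proved.

**Proof of Theorem 2.3.** 1. Put $\gamma=\alpha+1$ and $b=e^{-\gamma}$, so that $\beta\le b$. Let $\mu$ solve $\dot\mu(t)=-\alpha\mu(t)-b\mu(t-1)$ with $\mu=1$ on $[-1,0]$. The function $e^{-\gamma t}$ solves the same equation. As long as $\mu>0$, the quotient $\nu=e^{-\gamma t}/\mu$ therefore satisfies

$$\dot\nu(t)=q(t)\int_{t-1}^t\dot\nu(s)\,ds,\qquad q(t)=\frac{b\,\mu(t-1)}{\mu(t)},\quad t>0.\tag{13}$$

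Since $\dot\nu<0$ on $(-1,0)$, it stays negative. Hence $\mu(t)\ge e^{-\gamma t}$ for $t\ge0$, so $\mu$ never vanishes and (13) holds for all $t>0$.

Let $u$ be the control of the given solution, and let $m$ be the scalar solution of (3) with this control and history 1. While $m>0$, the quotient $\eta=m/\mu$ satisfies $\dot\eta(t)\ge q(t)\int_{t-1}^t\dot\eta\,ds$. The Gronwall–Bellman lemma, applied to the negative part of $\dot\eta$, shows that $\eta$ is nondecreasing. Thus $m>0$ everywhere and

$$\frac{m(s)}{m(t)}\le\frac{\mu(s)}{\mu(t)},\qquad s\le t.\tag{14}$$

Put $r=x/m$ and $w=m\dot r$, and use the uniform norm. For almost all $t>1$,

$$w(t)=-u(t)\beta\int_{t-1}^t\frac{m(t-1)}{m(s)}\,w(s)\,ds.$$

By (14), the function $\xi=\|w\|/\mu$ satisfies $\xi(t)\le q(t)\int_{t-1}^t\xi\,ds$. Choose $C$ with $\xi\le-C\dot\nu$ on $(0,1)$. By (13) and the Gronwall–Bellman lemma, this inequality holds for almost all $t>0$. Using (14) again, we get

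$$m(t)\int_t^\infty\|\dot r(s)\|\,ds\le\mu(t)\int_t^\infty\xi(s)\,ds\le C\mu(t)\nu(t)=Ce^{-\gamma t}.$$

So the support functions $r(t)$ converge uniformly to the support function of a set $L$, and the required estimate follows.

2. Take $u=1$ on $[0,2]$. Let $f_+$ be the solution of $\dot f(t)=\alpha f(t)+\beta f(t-1)$ with $f_+=0$ on $[-1,0)$ and $f_+(0)=1$. For $k\in C[0,1]$ put

$$\Lambda k=k(0)x(0)+\beta\int_0^1k(s)x(s-1)\,ds.$$

Then $x(t)=\Lambda k_t$ for $t\in[1,2]$, where $k_t(s)=f_+(t-s)$. Each $k_t$ belongs to the open convex cone $U$ of positive functions in $V=C[0,1]$. The bounded operator $\Lambda$ maps $U$ onto the support functions of a dense subset of $\mathcal M(\rho)$, as is seen by concentrating $k$ near finitely many points.

The history $(k_t)_{1\le t\le2}$ is total in $V$. Indeed, let $\varkappa$ be a signed measure on $[0,1]$ such that $y(t)=\int f_+(t-s)\,d\varkappa(s)$ vanishes on $[1,2]$. The equation for $f_+$ gives $y=0$ almost everywhere on $[0,1]$. On that segment

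$$y(t)=e^{\alpha t}\int_{[0,t]}e^{-\alpha s}\,d\varkappa(s).$$

This function is right-continuous and $y(1)=0$. Hence it vanishes identically, and $\varkappa=0$.

Apply Lemma 2.6 repeatedly in $V$, letting $U'$ run through a countable base of $U$, each member infinitely often. The image of the resulting trajectory under $\Lambda$ continues our solution of (1), and $\omega(X)=\mathcal M(\rho)$.

3. Let $\mathcal H$ be the class of total histories in $C^2$ with $x(0)\in\mathcal O$. For an open convex $U\subset\mathcal O$, apply Lemma 2.6 to the cone $\bigcup_{\lambda>0}\lambda U$. Lemma 2.2 then gives the assertion. The theorem is proved.

### 2.4 Examples

1. Let $n=3$, let $A,B$ be given by (9), and let $K$ be the unit ball. A solution that only expands consists of zonoids. By Theorem 2.1, for every $\Delta>0$ another solution of the same problem returns infinitely often to every neighbourhood of the octahedron, of the cube, and of every other set symmetric about the origin. By Theorem 2.2, this remains true after small changes of $A$ and $B$.

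2. Consider $DX(t)=\frac12X(t-\Delta)$, whose right-hand side is the law of contraction in the examples of [10]. In the plane, let $\rho(s)$ be the segment with ends $\pm(\cos(\pi s/\Delta),\sin(\pi s/\Delta))$. Every polygon symmetric about the origin is a sum of centred segments, so $\mathcal M(\rho)=conv_s(\mathbb R^2)$. For $\Delta\le2/e$, every solution approaches the dilates of one set. For $\Delta>2/e$, in particular for the value $\Delta=30$ used in [10], some solution is dense in $conv_s(\mathbb R^2)$.

3. For the same equation in $\mathbb R^n$, take functions $Y_1,Y_2,\dots$ of norm 1 with dense span in $C^2$, and put
$$c(\rho(s),\psi)=|\psi|+\varepsilon\sum_{j\ge1}\Big(\frac s{2\Delta}\Big)^jY_j(\psi).$$
For small $\varepsilon>0$, the bodies $\rho(s)$ are regular and close to the unit ball. A functional vanishing on this history annihilates every coefficient of the power series, so the history is total. Hence a solution with $\omega(X)=conv(\mathbb R^n)$ exists if and only if $\Delta>2/e$.

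## 3 Conclusion

With delay, the choice between expansion and contraction can control the whole shape of a solution. For matrices satisfying the open condition (G) and a constant regular initial body, we obtained a necessary and sufficient condition for universality that does not depend on the size of the delay. For scalar coefficients $\alpha\ge0$, $\beta>0$, dense solutions exist for suitable initial functions exactly when $\beta\Delta e^{\alpha\Delta}>1/e$.

We do not claim that (G) is necessary for universality, and the proofs give no estimate of the number of switchings. The case of different laws of expansion and contraction also remains open.
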